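# Convergence of Over-parameterized ResNet for Every Scaling Factor

Claude

*Autonomous unpublished manuscript*

#### Abstract

Convergence guarantees for deep ReLU ResNets require a small factor $\tau$ on the residual branch. The widest known range, due to Zhang et al. (2019), is $\tau\le O(1/(\sqrt L\log m))$ for depth $L$ and width $m$. Beyond $1/\sqrt L$ the forward pass explodes, and this has been regarded as the limit of trainability. We remove the restriction. For every $\tau>0$, gradient descent with a sufficiently small constant learning rate converges linearly to zero loss, at a width polynomial in $L$, $\tau$, $1/\tau$ and the data parameters. If the learning rate of the first residual layer is raised once after a warm-up, the number of iterations is also polynomial. Both results cover the unscaled ResNet, $\tau=1$, whose activations are exponentially large in $L$. With a single constant learning rate, we obtain polynomial width and polynomially many iterations up to $\tau=O(\sqrt{\log L/L})$.

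## 1 Introduction

Residual connections (He et al., 2016) are the standard device for training very deep networks. The basic residual block is

$$h_l=\phi(h_{l-1}+\tau W_lh_{l-1}),$$

where $\phi$ is the ReLU and $\tau$ scales the trainable branch. Allen-Zhu et al. (2019) proved that gradient descent fits separated data with such a network when $\tau$ is roughly $1/L$. Zhang et al. (2019) enlarged the range to $\tau\le O(1/(\sqrt L\log m))$. They also proved that the forward pass explodes in expectation when $\tau\ge L^{-1/2+c}$, and concluded that their range is essentially sharp for learning.

An exploding forward pass calls for a small learning rate, but it does not by itself rule out convergence. This leaves a question open:

*Can a ResNet of polynomial width be trained to zero loss when its forward pass explodes?*

We show that it can, for the model, initialization and data assumption of Zhang et al. (2019).

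- For **every** $\tau$, gradient descent with a small constant learning rate converges linearly to a global minimum at polynomial width.
- For **every** $\tau$, polynomial width and polynomially many iterations suffice if the learning rate of one layer is changed once.
- For $\tau$ up to any constant multiple of $\sqrt{\log L/L}$, polynomial width and polynomially many iterations suffice with one constant learning rate.

The usual perturbation analysis measures all errors against the size of the forward pass, which is $e^{\Theta(\tau^2L)}$ for $\tau\le1$. We work with two scales instead. The scale $G$ describes growth along the hidden state, and the scale $Q$ describes growth orthogonal to it. We control the orthogonal part of the Jacobian relative to $Q$, however small $Q/G$ may be. We also prove that $Q\ge1/3$ for all $\tau$ and $L$. Training first removes a large output common to all samples, and then separates the samples on the scale $Q$. Neither phase moves the weights far.

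### 1.1 Related works

The closest work is Zhang et al. (2019). Its later version (Zhang et al., 2022) reduces the width to $\Omega(n^8L^7\delta^{-4}d\log^2m)$ in a slightly modified setting, for the same range of $\tau$. Du et al. (2019) and Frei et al. (2019) treat ResNets with scaling of order $1/L$ or smaller. Hayou et al. (2021) and Marion et al. (2022) study the critical scaling $1/\sqrt L$ at initialization. Xiao et al. (2020) explain how collapsing representations make the infinite-width tangent kernel exponentially ill-conditioned. Two-stage learning rates are analyzed for other models by Liu et al. (2019) and Kawaguchi and Sun (2021). We know of no earlier guarantee at polynomial width for the block above with $\tau=1$.

We borrow several techniques. Union bounds over sparse changes of the activation pattern, and the splitting of vectors into sparse blocks, follow Allen-Zhu et al. (2019). Isolating the gate of one sample goes back to that paper and to Li and Liang (2018). Our descent lemma is a discrete form of the nonsmooth chain rule used by Davis et al. (2020). It selects a good scale in the manner of quantitative differentiation (Dorronsoro, 1985). Chzhen and Schechtman (2026) obtain stationarity rates for constant-step subgradient descent by a different method.

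### 1.2 Paper Organization

Section 2 fixes the model and defines the two scales. Section 3 states the results, Section 4 presents the main steps, and Section 5 concludes. Complete proofs are in the appendices.

## 2 Preliminaries

Let $L\ge2$. The network consists of

- an input layer $h_0=\phi(Ax)$, with $A\in\mathbb R^{m\times p}$;
- residual layers $h_l=\phi(h_{l-1}+\tau W_lh_{l-1})$ for $1\le l<L$;
- a fully connected layer $h_L=\phi(W_Lh_{L-1})$;
- the output $Bh_L$, with $B\in\mathbb R^{d\times m}$.

All initial entries are independent. Those of $A$ and $W_l$ are $\mathcal N(0,2/m)$, and those of $B$ are $\mathcal N(0,2/d)$. Only $W=(W_1,\dots,W_L)$ is trained.

**Assumption 1.** The data $(x_i,y_i^*)_{i\le n}$ satisfy $\|x_i\|=1$ and $\|x_i-x_{i'}\|\ge\delta$ for $i\ne i'$, where $0<\delta\le1$.

Write $f_i=Bh_{i,L}$ and $r=(f_i-y_i^*)_{i\le n}\in\mathbb R^{nd}$. The objective is $F(W)=\frac12\|r(W)\|^2$. We use $\|\cdot\|$ for Euclidean and operator norms. Parameter space carries the Euclidean (Frobenius) norm, and $\mathcal B(\omega)$ is the ball of radius $\omega$ around the initialization $W^{(0)}$.

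Set $(\alpha_l,\tau_l)=(1,\tau)$ for $l<L$ and $(\alpha_L,\tau_L)=(0,1)$. Let $\sigma_l=\sqrt2\tau_l$ and $M_l=\alpha_lI+\tau_lW_l$. The pre-activation is $g_l=M_lh_{l-1}$, and the gates are $D_l=\operatorname{diag}(\mathbf 1_{g_l\ge0})$. The Jacobian $\mathcal J(W)$ computed by back-propagation has, for sample $i$ and layer $a$, the block

$$\mathcal J_{i,a}[\Delta]=\tau_aB\,S_i(a,L)\,\Delta h_{i,a-1},\qquad S(a,b)=D_bM_b\cdots D_{a+1}M_{a+1}D_a. \tag{1}$$

Let $\mathcal J_a$ collect the blocks of layer $a$. Gradient descent is $W_a\leftarrow W_a-\eta_a\mathcal J_a^Tr$. We call it *plain* if all $\eta_a$ equal one constant $\eta$.

**The two scales.** For independent standard normal $Z_0,\dots,Z_L$, define

$$X_0=\sqrt2\,\phi(Z_0),\quad Y_l=\alpha_lX_{l-1}+\sigma_l\nu_{l-1}Z_l,\quad X_l=\phi(Y_l),\quad \nu_l=(\mathbb EX_l^2)^{1/2}. \tag{2}$$

This process models one neuron. Let $\pi(k,l)=\alpha_{k+1}\cdots\alpha_l\,\mathbb P(Y_k\ge0,\dots,Y_l\ge0)$. For $1\le a\le b\le L$ define

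$$\Gamma(a,b)=\pi(a,b)+\sum_{k=a+1}^b\Gamma(a,k-1)\,\sigma_k^2\,\pi(k,b),\qquad\gamma(a,b)=\sqrt{\Gamma(a,b)}, \tag{3}$$

and put $\gamma(a,a-1)=1$. The two scales are

$$G=\nu_L,\qquad Q=\gamma(1,L).$$

They depend only on $\tau$ and $L$. For $x\ge0$ we have $x^2+s^2/2\le\mathbb E\phi(x+sZ_0)^2\le x^2+s^2$. Hence $\nu_l^2/\nu_{l-1}^2\in[1+\tau^2,1+2\tau^2]$ for $l<L$. Since $\nu_0=1$ and $\nu_L=\nu_{L-1}$,

$$(1+\tau^2)^{L-1}\le G^2\le(1+2\tau^2)^{L-1}. \tag{4}$$

**Conventions.** Let

$$K=\max\{n,\ d,\ L,\ \tau,\ 1/\tau,\ 1/\delta,\ \max_i\|y_i^*\|\}.$$

We write $u\lesssim v$ if $u\le(K\log m)^{O(1)}v$ with an absolute exponent, and $\tilde O(v)$ for a quantity of norm $\lesssim v$. We always assume $m\ge K^C$, where the absolute constant $C$ is chosen last. Thus a factor $m^{-c}$ with fixed $c>0$ outweighs any factor hidden in $\lesssim$. "With high probability" means with probability $1-\exp(-\Omega(\log^2m))$.

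## 3 Learning ResNet with an Arbitrary Scaling Factor

There are absolute constants $C_0$ and $C$ for which the following theorems hold with $\kappa=(K\log m)^{C_0}$.

**Theorem 1.** *Let $\tau>0$ be arbitrary and let $m\ge K^C$. With high probability, plain gradient descent on the ResNet of Section 2 satisfies the following.*

*(i) For every learning rate $0<\eta\le\exp(-m^{CL})$, the iterates converge to a point of zero loss, and*

$$F(W^{(t)})\le6\exp(-\eta mt/\kappa^3)\,F(W^{(0)})\quad\text{for all }t.$$

*(ii) If also $m\ge(KG)^C$, the learning rate $\eta=1/((3\kappa G)^7mG^2)$ gives $F\le\varepsilon$ within $O\big((\kappa G)^9\log(\kappa G/\varepsilon)\big)$ iterations, for every $\varepsilon\in(0,1)$.*

The learning rate in (i) does not depend on the target accuracy, but it is doubly exponentially small. So (i) gives convergence without an efficient iteration bound. The next theorem gives an efficient bound at the same width.

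**Theorem 2.** *Let $\tau>0$ be arbitrary and let $m\ge K^C$. Run gradient descent with learning rate $1/(\kappa^{12}mG^2)$ on all layers. From the first iterate with $F\le\frac12m^{7/8}Q^2$ onwards, raise the learning rate of $W_1$ to $1/(\kappa^7mQ^2)$. With high probability,*

$$F(W^{(t)})\le(1-\kappa^{-15})^tF(W^{(0)})\quad\text{for all }t.$$

*In particular, $F\le\varepsilon$ after $O\big(\kappa^{15}(L\log(1+2\tau^2)+\log(\kappa/\varepsilon))\big)$ iterations, for every $\varepsilon\in(0,1)$.*

*Proof.* Both theorems are outlined in Section 4 and proved in Appendix F. ∎

For bounded labels we obtain two corollaries. The first uses $G\le e^{\tau^2L}$, which follows from (4).

**Corollary 1.** *Fix $c>0$. For $1/L\le\tau\le c\sqrt{\log L/L}$ and a width $\operatorname{poly}(n,d,L,1/\delta)$, plain gradient descent reaches loss $\varepsilon$ in $\operatorname{poly}(n,d,L,1/\delta)\log(2/\varepsilon)$ iterations.*

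**Corollary 2.** *For all $\tau\in[1/L,1]$, including the unscaled ResNet, the same conclusion holds with the schedule of Theorem 2.*

The term $1/\tau$ in $K$ is harmless, because $1/\tau=O(\sqrt L\log m)$ outside the range of Zhang et al. (2019). Inside their range we claim no better exponents, since $C$ and $C_0$ are large and not optimized. Our results are consistent with their explosion theorem. Indeed, Lemma 6 shows that $\|h_L\|\approx G$ at initialization. In exact arithmetic, this explosion does not prevent learning.

## 4 Proof Roadmap and Key Steps

### 4.1 Proof Roadmap and Main Challenges

We keep the weights near initialization by comparing the size of the residual with a lower bound on the gradient. There are three challenges.

First, the Jacobian has norm about $\sqrt mG$, while our lower bound on its least singular value is about $\sqrt mQ$. We expect $Q/G$ to decay exponentially in $L$ for fixed $\tau$, although no proof uses this. At polynomial width, a perturbation bound relative to $G$ then says nothing about the least singular value. We use homogeneity: the part of the Jacobian along the hidden state is proportional to the network output, so it fades as the loss decreases.

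Second, the labels can be of order one, so $Q$ must not vanish with depth. Each block creates orthogonal signal through $W_l$ and destroys some through the ReLU. We must show that creation keeps up with destruction for every $\tau$.

Third, semi-smoothness errors are on the scale $G$ and may exceed the progress made on the scale $Q$. Theorem 2 overcomes this by its choice of learning rates. Theorem 1(i) needs a descent argument that does not use semi-smoothness.

### 4.2 Key Steps to Solve Main Challenges

**The orthogonal signal does not vanish.**

**Lemma 1.** *Let $1\le a\le k\le b\le L$.*

*(a) $\Gamma(a,b)\ge1/8$ and $\gamma(a,b)\le\nu_b/(\sigma_a\nu_{a-1})$.*

*(b) $\Gamma(a,k-1)\sigma_k^2\Gamma(k,b)\le\Gamma(a,b)$ when $k>a$. Consequently $\gamma(a,k-1)\gamma(k+1,b)\lesssim\gamma(a,b)$ for all $k\in[a,b]$, and $\gamma(a',b')\lesssim\gamma(a,b)$ whenever $[a',b']\subseteq[a,b]$.*

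*(c) $Q\lesssim\gamma(2,L)$.*

The proof, in Appendix B, uses a potential that measures how long the open gates will stay open.

**The orthogonal Jacobian is stable on its own scale.** Fix a unit input $x$ and consider the initial network. Let $\hat h_l=h_l/\|h_l\|$, or any fixed unit vector if $h_l=0$. Let $P_l=I-\hat h_l\hat h_l^T$. The vectors

$$Z_0=\sqrt{m/2}\,Ax,\qquad Z_l=\sqrt{m/2}\,W_l\hat h_{l-1}$$

are independent and standard Gaussian. Run (2) on each coordinate to get $X_l,Y_l\in\mathbb R^m$, and set $\bar D_l=\operatorname{diag}(\mathbf 1_{Y_l\ge0})$.

A sequence $D$ of diagonal 0–1 matrices is *$s$-admissible* if each $D_l$ differs from $\bar D_l$ in at most $s$ entries. Define

$$J_D(a,b)=P_bD_bM_b\cdots P_{a+1}D_{a+1}M_{a+1}P_aD_a,\qquad\bar J=J_{\bar D}.$$

**Lemma 2.** *With high probability, $\|J_D(a,b)\|\lesssim\gamma(a,b)$ for all $a\le b$ and all $m^{49/50}$-admissible $D$. Moreover, $\|\bar J(a,b)\|_F^2\gtrsim m\Gamma(a,b)$.*

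Set

$$\omega_1=m^{-2/5},\qquad\omega_2=m^{-1/20},\qquad\rho_*=m^{7/16}Q.$$

Primes refer to a network with weights $W'$ started from a vector $h_0'$. In particular, $J'$ is built from its own projections, gates and weights.

**Lemma 3.** *Let $\omega\in\{\omega_1,\omega_2\}$. With high probability, the following hold whenever $W'\in\mathcal B(\omega)$ and $\|h_0'-h_0\|\le\omega$, for all $l,a\in[L]$.*

*(a) $\|g_l'-g_l\|\le\omega^{3/4}\nu_l$.*

*(b) $S'(a,L)=J'(a,L)+h_L'c^T$ for a vector $c$ with $\|c\|\lesssim1/\nu_{a-1}$.*

*(c) $\|B(J'(a,L)-\bar J(a,L))\|\le\omega^{1/6}\sqrt m\,\gamma(a,L)$.*

Both lemmas are proved in Appendix C.

**Gradient bounds hold on two scales.** Define $\bar{\mathcal J}$ by (1) at initialization, with $\bar J_i$ in place of $S_i$.

**Theorem 3.** *With high probability the following hold.*

*(a) $\|r(W^{(0)})\|\le\kappa G$, $\ \|\bar{\mathcal J}\|\le\kappa\sqrt mG$, $\ \|\bar{\mathcal J}_1\|\le\kappa\sqrt mQ$, and $1/3\le Q\le\kappa G$.*

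*(b) If $W\in\mathcal B(\omega_2)$, then $\|\mathcal J(W)-\bar{\mathcal J}\|\le m^{-1/150}\sqrt mG$. If also $\|r(W)\|\le2\rho_*$, then $\|\mathcal J_1(W)-\bar{\mathcal J}_1\|\le m^{-1/150}\sqrt mQ$.*

*(c) If $W\in\mathcal B(\omega_1)$ and $\|r(W)\|\ge\rho_*$, then $\|\bar{\mathcal J}^Tr(W)\|\ge\kappa^{-1}\sqrt mG\,\|r(W)\|$.*

*(d) $\|\bar{\mathcal J}_1^Te\|\ge\kappa^{-1}\sqrt mQ\,\|e\|$ for all $e\in\mathbb R^{nd}$.*

The proof is in Appendix D.

**Small steps descend without smoothness.**

**Lemma 4.** *With high probability, every $\eta\le\exp(-m^{CL})$ has an epoch length $N$ with the following property. Let $\theta_0,\dots,\theta_N$ be iterates of plain gradient descent with residuals $r_t$, where $\theta_0\in\mathcal B(1/2)$ and $\rho=\|r_0\|>0$. Then $\|r_t\|\le2\rho$ and $\|\theta_t-\theta_0\|\le1/m$ for $t\le N$. If a unit vector $v$ and a number $\mu\ge1$ satisfy $\langle r_0,\mathcal J(\theta_t)v\rangle\ge\mu\rho$ for all $t<N$, then $\mu^2\eta N\le1$ and*

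$$\|r_N\|\le\rho-\tfrac\mu4\|\theta_N-\theta_0\|\le(1-\mu^2\eta N/8)\,\rho.$$

The proof is in Appendix E.

### 4.3 Outline Proof of Theorems 1 and 2

We ignore powers of $\kappa$ in this outline. While $\|r\|>\rho_*$, Theorem 3(c) gives a slope $\sqrt mG$ against a residual of size at most $G$. The weights move by about $m^{-1/2}\ll\omega_1$.

Once $\|r\|\le\rho_*$, Theorem 3(b,d) gives a slope $\sqrt mQ$. The weights move by about $\rho_*/(\sqrt mQ)=m^{-1/16}\ll\omega_2$.

The scales $G$ and $Q$ cancel in both estimates, which is why polynomial width suffices.

## 5 Conclusion

The value $\tau=1/\sqrt L$ is the threshold for a bounded forward pass, but global convergence at polynomial width holds beyond it. We leave open whether plain gradient descent can converge in polynomially many iterations when $\tau^2L\gg\log L$. Finding the best exponents in the width is also open.

## A Useful Lemmas

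We use the inequalities of Hoeffding and Bernstein, and the following standard facts. See Vershynin (2018) for the concentration bounds.

**Lemma 5.**

*(a) A $k\times k'$ standard Gaussian matrix has norm at most $\sqrt k+\sqrt{k'}+t$ with probability at least $1-e^{-t^2/2}$.*

*(b) (Hanson–Wright) For standard Gaussian $z$,*
$$\mathbb P(|z^TMz-\operatorname{tr}M|\ge t)\le2\exp\big(-c\min\{t^2/\|M\|_F^2,\ t/\|M\|\}\big).$$

*(c) (Schur) The entrywise product of positive semidefinite matrices satisfies $\lambda_{\min}(U\circ V)\ge\lambda_{\min}(U)\min_iV_{ii}$.*

*(d) (Lévy) Partial sums $s_1,\dots,s_k$ of independent symmetric variables satisfy $\mathbb P(\max_js_j>x)\le2\mathbb P(s_k>x)$.*

By (a), with high probability,

$$\|W_l^{(0)}\|\le5,\qquad\|B\|\le5\sqrt m,\qquad\|h_{i,0}\|\le2. \tag{5}$$

In particular $\|M_l\|\lesssim1$ on $\mathcal B(1)$.

Along a line segment in $(h_0,W)$, all pre-activations are continuous and piecewise polynomial. The gates therefore change at only finitely many points. So increments along a segment equal the integral of the derivative computed with frozen gates.

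## B The Scalar Process: Proof of Lemma 1

Let $v_0=2$, $v_l=\sigma_l^2\nu_{l-1}^2$, $V_l=v_0+\dots+v_l$ and $\sigma=\sqrt2\tau$. For $l<L$, (2) is the recursion of Lindley (1952). Its solution is

$$X_l=\max\Big\{0,\ \max_{0\le k\le l}\sum_{j=k}^l\sqrt{v_j}\,Z_j\Big\}. \tag{6}$$

Let $\bar\Phi=1-\Phi$ be the standard normal tail. Taking $k=0$ in (6), and using Lévy's inequality, we see that $X=X_l/\sqrt{V_l}$ satisfies

$$\bar\Phi(x)\le\mathbb P(X>x)\le2\bar\Phi(x)\qquad(x\ge0). \tag{7}$$

In this appendix $N,N'$ are standard normal variables, independent of each other and of everything else.

**Step 1: a one-dimensional inequality.** Let $\psi(x)=\mathbb E\log(1+x^2/N^2)$. We claim that every $X\ge0$ satisfying (7) obeys

$$\mathbb E\psi(X)\ge\mathbb EX^2\ge1/2. \tag{8}$$

The second inequality is immediate. For the first, note that $\psi'=2R$, where

$$R(x)=\mathbb E\frac{x}{x^2+N^2}=\int_0^\infty e^{-xt-t^2/2}\,dt=\frac{\bar\Phi(x)}{\Phi'(x)}.$$

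The function $R$ is decreasing and convex, and $R'=xR-1$. By (7),

$$\mathbb E[\psi(X)-X^2]=\int_0^\infty2(R-x)\,\mathbb P(X>x)\,dx\ \ge\int_0^\infty2(R-x)\bar\Phi\,dx-\int_0^\infty2(x-R)_+\bar\Phi\,dx.$$

Since $N'/N$ is Cauchy, the first integral on the right equals
$$\tfrac12\mathbb E\log(1+N'^2/N^2)-\tfrac12=\log2-\tfrac12>0.19.$$

For the second integral, use $0.2266<\bar\Phi(\frac34)<0.2267$ and $0.3011<\Phi'(\frac34)<0.3012$. These give $R(\frac34)>\frac34$ and $R'(\frac34)>-\frac7{16}$. By convexity, $(x-R)_+\le\frac{23}{16}(x-\frac34)_+$. The second integral is therefore at most

$$\tfrac{23}{16}\,\mathbb E(N-\tfrac34)_+^2=\tfrac{23}{16}\Big(\tfrac{25}{16}\bar\Phi(\tfrac34)-\tfrac34\Phi'(\tfrac34)\Big)<\tfrac{23}{16}\cdot0.13<0.19.$$

This proves (8).

**Step 2: the lower bound in (a).** For $k\le l<L$ set

$$\Theta_k=V_k+X_k^2/N^2,\qquad\underline\pi(k,l)=\mathbb P(\Theta_k>V_l),\qquad\lambda(k,l)=\int_{V_l}^\infty\mathbb P(\Theta_k>t)\,\frac{dt}t.$$

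By the reflection principle, $\underline\pi(k,l)$ is the probability that a Brownian motion started at $X_k$ stays positive for time $V_l-V_k$. Embedding the Gaussian steps in this motion gives $\underline\pi\le\pi$.

By (7), for $t\ge V_k$ the probability $\mathbb P(\Theta_k>t)$ lies between one and two times

$$\mathbb P\big(N'>|N|\sqrt{t/V_k-1}\big)=\tfrac1\pi\arcsin\sqrt{V_k/t}.$$

By convexity, $\arcsin\sqrt{V_k/t}\le\sqrt{V_l/t}\,\arcsin\sqrt{V_k/V_l}$ for $t\ge V_l$. Integrating gives

$$\lambda(k,l)\le4\underline\pi(k,l). \tag{9}$$

Next, (8) gives $\lambda(l,l)=\mathbb E\psi(X_l/\sqrt{V_l})\ge\nu_l^2/V_l\ge1/2$. Put $y=v_l/V_{l-1}$. By (7) we have $\nu_{l-1}^2\le V_{l-1}$, so $y\le\sigma^2$. Since $\nu_l^2\ge(1+\sigma^2/2)\nu_{l-1}^2$,

$$\sigma^2\lambda(l,l)\ge\frac{y(1+y/2)}{1+y}\ge\log(1+y)=\log\frac{V_l}{V_{l-1}}. \tag{10}$$

Fix $a<L$. Define $q_l=\sum_{k=a}^lw_k\underline\pi(k,l)$, where $w_a=1$ and $w_k=\sigma^2q_{k-1}$ for $k>a$. Comparison with (3) gives $q_l\le\Gamma(a,l)$. Consider the potential

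$$\Psi_l=\sum_{k=a}^lw_k\lambda(k,l).$$

For $k<l$ we have $\lambda(k,l-1)-\lambda(k,l)\le\underline\pi(k,l-1)\log(V_l/V_{l-1})$. Hence, by (10),

$$\Psi_l-\Psi_{l-1}\ge q_{l-1}\big(\sigma^2\lambda(l,l)-\log(V_l/V_{l-1})\big)\ge0.$$

With (9), this gives $4\Gamma(a,l)\ge\Psi_l\ge\Psi_a\ge1/2$ for $l<L$. Finally, $\Gamma(a,L)=\Gamma(a,L-1)$ for $a<L$, and $\Gamma(L,L)=1/2$.

**Step 3: the upper bound in (a).** For $b<L$, the variable $X=X_b$ is a nonnegative, convex, positively homogeneous function of $Z=(Z_0,\dots,Z_b)$. For an independent copy $Z'$,

$$(1+t^2)\,\mathbb EX^2=\mathbb EX(Z+tZ')^2\ge\mathbb E\big(X+t\langle\nabla X,Z'\rangle\big)_+^2=\mathbb EX^2+t^2\,\mathbb E\|\nabla X\|^2-o(t^2).$$

The last step uses dominated convergence and $\nabla X=0$ almost everywhere on $\{X=0\}$. Almost everywhere, $\partial X/\partial Z_k=\sqrt{v_k}\,\mathbf 1_{Y_k,\dots,Y_b\ge0}$ for $k\ge1$. Therefore

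$$\sum_{k=1}^bv_k\pi(k,b)\le\nu_b^2.$$

For $b=L$ this holds with equality. Induction on $b$ in (3) now gives $v_a\Gamma(a,b)\le\sum_{k=a}^bv_k\pi(k,b)\le\nu_b^2$.

**Step 4: parts (b) and (c).** Unrolling (3) writes $\Gamma(a,b)$ as a sum over partitions of $[a,b]$ into consecutive intervals. An interval $[k,l]$ contributes the factor $\pi(k,l)$, times $\sigma_k^2$ if $k>a$.

Keeping only partitions in which an interval starts at $k$ proves the first claim of (b). The other claims follow by applying it at most twice and using $\Gamma\ge1/8$.

For (c), separate the partitions of $[1,L]$ in which $\{1\}$ is an interval, and use $\pi(1,l)\le\pi(2,l)$ for the rest. This gives $\Gamma(1,L)\le(1+\sigma_2^2)\Gamma(2,L)$. ∎

## C Forward/Backward Process

### C.1 Forward Process at Initialization

**Lemma 6.** *For a fixed unit input, with high probability, $\|h_l\|=\nu_l(1+\tilde O(m^{-1/2}))$ for $0\le l\le L$, and $\|g_l-Y_l/\sqrt m\|\lesssim\nu_l/\sqrt m$ for $1\le l\le L$.*

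*Proof.* For $l<L$, let $\chi(w,Z)$ be the right side of (6) with coefficients $w_j$ in place of $\sqrt{v_j}$. Let $\mathsf N(w)=(\mathbb E\chi(w,Z)^2)^{1/2}$. This function is positively homogeneous, convex, and even in each $w_j$. It is therefore nondecreasing in each coordinate on the nonnegative orthant.

For unit $w$, the variable $\chi(w,Z)$ satisfies (7). Also, $\chi$ is $\|Z\|$-Lipschitz in $w$, and all Gaussian coordinates are at most $\log m$ in absolute value with high probability. Apply Bernstein's inequality with deviation $\sqrt{L/m}\log m$ on a $1/m$-net of the sphere, of size at most $(3m)^L$. It follows that, simultaneously for all $w$, the root mean square of $\chi(w,\cdot)$ over the $m$ neurons is within a factor $e^{\pm\epsilon}$ of $\mathsf N(w)$, where $\epsilon\lesssim m^{-1/2}$.

The coordinates of $\sqrt m\,h_l$ equal $\chi(\hat w,\cdot)$, with $\hat w_0=\sqrt2$ and $\hat w_j=\sigma_j\|h_{j-1}\|$. Monotonicity and homogeneity of $\mathsf N$ give, by induction,

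$$\big|\log(\|h_l\|/\nu_l)\big|\le(l+1)\epsilon.$$

For $l=L$, use $\|h_L\|=\sqrt{2/m}\,\|h_{L-1}\|\,\|\phi(Z_L)\|$ and Bernstein's inequality. Finally, each coordinate of $\sqrt m\,g_l-Y_l$ has absolute value at most $\sum_{j\le l}|\hat w_j-\sqrt{v_j}|\log m\lesssim\nu_l/\sqrt m$. ∎

### C.2 Spectral Norm Bound at Initialization: Proof of Lemma 2

We may generate the weights as

$$W_l=\sqrt{2/m}\,\big(Z_l\hat h_{l-1}^T+\Xi_lP_{l-1}\big),$$

where the $\Xi_l$ are standard Gaussian matrices, independent of each other and of all the $Z_k$. Condition on the $Z_k$. This fixes all $P_l$ and $\bar D_l$.

**A fixed vector and fixed gates.** Fix $a$, a unit vector $z$, and an $s$-admissible $D$ with $s=m^{49/50}$. Let $u_l=J_D(a,l)z$ and $q_l=\|u_l\|^2$. Since $u_{l-1}=P_{l-1}u_{l-1}$, we can write $\tau_lW_lu_{l-1}=\sigma_l\|u_{l-1}\|\zeta_l$ with independent $\zeta_l\sim\mathcal N(0,I/m)$. Hence

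$$u_l=T(a,l)z+\sum_{k=a+1}^l\sigma_k\|u_{k-1}\|\,T(k,l)\zeta_k, \tag{11}$$

where $T(k,l)$ is $J_D(k,l)$ with each $M_j$ replaced by $\alpha_jI$.

Both $T(k,l)$ and $\alpha_{k+1}\cdots\alpha_l\bar D_l\cdots\bar D_k$ are contractions. Their difference has rank at most $L(s+1)$, so their squared Frobenius norms differ by at most $L(s+1)$. By Hoeffding's inequality for the $Z_k$, with high probability and for all admissible $D$,

$$\|T(k,l)\|_F^2/m=\pi(k,l)+\tilde O(m^{-1/50}).$$

Let $\xi$ be a negative power of $K\log m$, fixed below. By Lemma 5(b) and Gaussian tails, outside an event of probability $O(L^3)e^{-c\xi^2m}$ we have, for all $k,k',l$,

$$\big|\langle T(k,l)\zeta_k,T(k',l)\zeta_{k'}\rangle-\mathbf 1_{k=k'}\pi(k,l)\big|\le\xi,\qquad|\langle T(a,l)z,T(k,l)\zeta_k\rangle|\le\xi.$$

Squaring (11) gives

$$q_l=b_l+\sum_{k=a+1}^lq_{k-1}\sigma_k^2\pi(k,l),\qquad b_l=\|T(a,l)z\|^2+e_l,\qquad|e_l|\lesssim\xi\Big(1+\max_{a\le k<l}q_k\Big).$$

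This linear recursion has the solution

$$q_l=b_l+\sum_{k=a}^{l-1}b_k\,\sigma_{k+1}^2\Gamma(k+1,l). \tag{12}$$

We show $q_l\le9L\Gamma(a,l)$ by induction. If this holds below $l$, Lemma 1(a,b) gives $|e_k|\lesssim\xi\Gamma(a,k)$ for $k\le l$, with a hidden factor that does not depend on $l$ or $\xi$. Fix $\xi$ so that this bound is at most $\Gamma(a,k)/(2L)$. Since $1\le8\Gamma(a,k)$, we get $b_k\le9\Gamma(a,k)$. Now (12) and Lemma 1(b) complete the induction.

**The operator norm.** Split the coordinates into $O(\xi^{-2})$ blocks of size at most $c'\xi^2m$, for a small constant $c'$. The unit sphere of each block has a $\frac12$-net of size at most $5^{c'\xi^2m}$. There are at most $(m+1)^{Ls}\le e^{c'\xi^2m}$ admissible sequences. A union bound shows that the restriction of $J_D(a,b)$ to each block has norm at most $6\sqrt L\,\gamma(a,b)$. Summing over the blocks proves the first claim.

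**The Frobenius norm.** Repeat the argument with $D=\bar D$ and an independent $z=\zeta_a\sim\mathcal N(0,I/m)$. Now $b_l=\pi(a,l)+e_l$, with the same bound on $e_l$. The difference $q_l-\Gamma(a,l)$ satisfies (12) with $e$ in place of $b$. Hence $q_l\ge\Gamma(a,l)/2$. On the other hand, Lemma 5(b) gives $q_l\lesssim\|\bar J(a,l)\|_F^2/m$ with high probability. ∎

### C.3 After Perturbation: Proof of Lemma 3

The density of each coordinate of $Y_l$ is at most $1/(\sigma_l\nu_{l-1})\lesssim1/\nu_l$. By Hoeffding's inequality, with high probability only $\tilde O(\sqrt\omega\,m)$ coordinates have absolute value at most $\sqrt\omega\,\nu_l$. We work on this event and on those of (5) and Lemmas 2 and 6.

Suppose that (a) holds for layers $l\le b$ throughout the neighborhood, where $b\ge0$. This hypothesis has no hidden factor, so the factors below do not accumulate along the induction.

**Gates.** For $l\le b$ we have $\|g_l'-Y_l/\sqrt m\|\le2\omega^{3/4}\nu_l$. Among the coordinates where $|Y_l|>\sqrt\omega\,\nu_l$, at most $4\sqrt\omega\,m$ can therefore change sign. So the gates $D_l'$ with $l\le b$ are $s$-admissible for $s=\omega^{2/5}m\le m^{49/50}$. Also $\|h_l'\|\in[\nu_l/2,2\nu_l]$ and $\|P_l'-P_l\|=O(\omega^{3/4})$.

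**Orthogonal part.** Fix $a\le b$. Let $N_a=P_aD_a'$ and $N_k=P_kD_k'M_k$ for $k>a$. Define $N_k'$ in the same way with $P_k'$ and $M_k'$. Then $\|N_k'-N_k\|\lesssim\omega^{3/4}$. With $J'(a,a-1)=I$, for $l\le b$,

$$J'(a,l)-J_{D'}(a,l)=\sum_{k=a}^lN_l\cdots N_{k+1}\,(N_k'-N_k)\,J'(a,k-1).$$

Lemma 2 gives $\|N_l\cdots N_{k+1}\|\lesssim\gamma(k+1,l)$. By Lemma 1(b), the number $\beta=\max_{a-1\le l\le b}\|J'(a,l)\|/\gamma(a,l)$ satisfies $\beta\lesssim1+\omega^{3/4}\beta$. Hence $\beta\lesssim1$, and

$$\|J'(a,l)\|\lesssim\gamma(a,l),\qquad\|J'(a,l)-J_{D'}(a,l)\|\lesssim\omega^{3/4}\gamma(a,l). \tag{13}$$

**Part along the hidden state.** Since $D_l'M_l'h_{l-1}'=h_l'$, we have $P_l'D_l'M_l'=P_l'D_l'M_l'P_{l-1}'$. It follows that $P_l'S'(a,l)=J'(a,l)$. So we can write

$$S'(a,l)=J'(a,l)+h_l'c_l^T,\qquad\|c_a\|\le2/\nu_a.$$

Multiply the identity for $l-1$ by $D_l'M_l'$ and take the component along $h_l'$. By (13) and Lemma 1(a),

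$$\|c_l-c_{l-1}\|\le\frac{\|M_l'\|\,\|J'(a,l-1)\|}{\|h_l'\|}\lesssim\frac1{\nu_{a-1}}.$$

Therefore

$$\|c_b\|\lesssim1/\nu_{a-1},\qquad\|S'(a,b)\|\lesssim\nu_b/\nu_{a-1}. \tag{14}$$

**Induction step.** Let $b<L$. Differentiate along the segment from $(h_0,W^{(0)})$ to any point of the neighborhood. For $b\ge1$,

$$\dot h_b'=S'(1,b)M_1'\dot h_0'+\sum_{a\le b}\tau_aS'(a,b)\dot W_a'h_{a-1}'.$$

By (14), $\|\dot h_b'\|\lesssim\omega\nu_b$, and this also holds for $b=0$. Thus $\dot g_{b+1}'=\tau_{b+1}\dot W_{b+1}'h_b'+M_{b+1}'\dot h_b'$ has norm $\lesssim\omega\nu_{b+1}$, which is at most $\omega^{3/4}\nu_{b+1}$. This proves (a). Part (b) is (14) with $b=L$.

**Part (c).** Index the $s$-admissible sequences $D$ by their sets of flipped entries. For each of them, $E=J_D(a,L)-\bar J(a,L)$ is independent of $B$, has rank at most $Ls$, and has norm $\lesssim\gamma(a,L)$.

Apply Lemma 5(a), with $t=2\sqrt{Ls\log m}$, to the restriction of $B$ to the range of $E$. A union bound over $D$ and $a$ gives

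$$\|BE\|\lesssim\sqrt s\,\gamma(a,L)=\omega^{1/5}\sqrt m\,\gamma(a,L).$$

Combining this with (13) and $\|B\|\le5\sqrt m$ proves (c). ∎

## D Gradient Upper/Lower Bounds: Proof of Theorem 3

It suffices to prove (a), (c) and (d) with $\lesssim$ and $\gtrsim$, and then to choose $C_0$ large. We also arrange that $\kappa\ge144$.

If $M$ is an $m\times m$ matrix independent of $B$, Lemma 5(b) gives, with high probability,

$$BMB^T=\tfrac2d(\operatorname{tr}M)\,I_d+\tilde O(\sqrt m\,\|M\|). \tag{15}$$

### D.1 Upper Bounds and Stability

Since $B$ is independent of the initial $h_{i,L}$, we have $\|f_i(W^{(0)})\|\lesssim G$. Lemmas 2 and 6 give $\|\bar{\mathcal J}_{i,a}\|\lesssim\sqrt m\,\gamma(a,L)\nu_{a-1}$. By Lemma 1(a), $\gamma(a,L)\nu_{a-1}\lesssim G$, and for $a=1$ this product is $Q\ge1/3$. This proves (a).

Insert Lemma 3(b) into (1). For $W'\in\mathcal B(\omega_2)$,

$$\mathcal J_{i,a}(W')[\Delta]=\tau_a\big(BJ_i'(a,L)+f_i(W')\,c^T\big)\Delta h_{i,a-1}'.$$

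By Lemma 3,

$$\|\mathcal J_{i,a}(W')-\bar{\mathcal J}_{i,a}\|\lesssim m^{-1/120}\sqrt m\,\gamma(a,L)\nu_{a-1}+\|f_i(W')\|.$$

Lemma 3(a) always gives $\|f_i(W')\|\lesssim\omega_2^{3/4}\sqrt mG$. If $\|r(W')\|\le2\rho_*$, then also $\|f_i(W')\|\le2\rho_*+K\lesssim m^{-1/16}\sqrt mQ$. These two bounds prove (b).

### D.2 Lower Bound for a Large Residual

We first show that on $\mathcal B(\omega_1)$ the samples have almost the same normalized output. We may assume $p\ge2$ by appending a zero coordinate to the inputs.

Join $x_1$ to $x_i$ by at most $4m$ chords of the unit sphere, each of length at most $1/m$. By a union bound, Lemmas 2, 3 and 6 hold at all endpoints. For a chord $(x,x')$, let $u=\phi(Ax')-\phi(Ax)$. With high probability $\|u\|\le2/m$. Since $B$ is independent of the other weights, also $\|B\bar J(1,L)M_1u\|\lesssim Q/m$, where $\bar J$ belongs to $x$.

Let $W'\in\mathcal B(\omega_1)$. Along $h_0'=\phi(Ax)+tu$, $t\in[0,1]$, the derivative of $B\hat h_L'$ is $BJ'(1,L)M_1'u/\|h_L'\|$. Split its numerator as

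$$B\bar JM_1u+B\bar J(M_1'-M_1)u+B(J'-\bar J)M_1'u.$$

By Lemma 3, the derivative has norm $\lesssim\omega_1^{1/6}\sqrt m\,Q/(mG)$. Summing over the chords gives

$$\|B\hat h_{i,L}'-B\hat h_{1,L}'\|\lesssim m^{-1/15}\sqrt m\,Q/G.$$

Moreover, $\|h_{i,L}'\|=G(1+O(\omega_1^{3/4}))$. Hence, at $W'$,

$$\|r_i-f_1\|\lesssim\omega_1^{3/4}\|f_1\|+m^{-1/15}\sqrt mQ+K.$$

If $\|r\|\ge\rho_*=m^{-1/16}\sqrt mQ$, then, since $\|f_1\|\le\|r\|+K$,

$$r=(f_1,\dots,f_1)+\tilde O(m^{-1/240}\|r\|). \tag{16}$$

Now $\bar J_i(L,L)=P_{i,L}\bar D_{i,L}$, and removing the projections changes the traces below by $O(1)$. So (15) gives, for all $z\in\mathbb R^d$,

$$\|\bar{\mathcal J}_L^T(z,\dots,z)\|^2=\Big(\frac2d\sum_{i,i'}\langle h_{i,L-1},h_{i',L-1}\rangle\operatorname{tr}(\bar D_{i,L}\bar D_{i',L})+\tilde O(\sqrt mG^2)\Big)\|z\|^2.$$

Every summand is nonnegative, and with high probability each diagonal one is at least $mG^2/8$. Hence $\|\bar{\mathcal J}^T(z,\dots,z)\|\gtrsim\sqrt mG\|z\|$. Together with (16) and $\|\bar{\mathcal J}\|\lesssim\sqrt mG$, this proves (c).

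### D.3 Lower Bound for the First Layer

All quantities in this subsection are at initialization.

**Separation.** For reals $s,t$ we have $s-t=(\phi(s)-\phi(t))-(\phi(-s)-\phi(-t))$. By symmetry of $A$, this gives $\mathbb E\|h_{i,0}-h_{i',0}\|^2\ge\delta^2/2$. By Bernstein's inequality, $\|\hat h_{i,0}-\hat h_{i',0}\|\ge\delta/2$ with high probability. These vectors have nonnegative entries, so $\|P_{i,0}\hat h_{i',0}\|\ge\delta/3$. With high probability, each $h_{i,0}$ also has at least $m/3$ zero coordinates.

**The gates of layer 1.** Let $\Sigma_{ii'}=\operatorname{tr}(\bar D_{i,1}\bar D_{i',1})/m$. We claim that $\lambda_{\min}(\Sigma)\gtrsim1$.

Condition on $A$. Take a unit $c\in\mathbb R^n$, an index $i$ with $c_i^2\ge1/n$, and a neuron at which $h_{i,0}$ vanishes. Write the corresponding row of $\sqrt{m/2}\,W_1$ as $t\hat h_{i,0}+w$ with $w\perp\hat h_{i,0}$. The gate of sample $i$ is $\mathbf 1_{t\ge0}$. The gate of sample $i'\ne i$ is decided by the sign of

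$$b_{i'}+\langle w,\hat h_{i',0}\rangle+t\langle\hat h_{i,0},\hat h_{i',0}\rangle,$$

where $b_{i'}$ depends only on $A$.

Let $\beta=\delta/(6n)$. The Gaussian $\langle w,\hat h_{i',0}\rangle$ has standard deviation at least $\delta/3$. So with probability at least $1/2$ we have $|b_{i'}+\langle w,\hat h_{i',0}\rangle|>\beta$ for all $i'\ne i$. In that case only gate $i$ changes as $t$ ranges over $[-\beta,\beta]$. The $c$-weighted sum of the gates then has absolute value at least $|c_i|/2$ on one half of this interval. Each half has probability at least $\beta/3$.

Summing over these neurons gives $c^T\mathbb E[\Sigma\mid A]\,c\ge\beta/(72n)$. Hoeffding's inequality, applied to each entry of $\Sigma$, proves the claim.

**Transport to the output.** Write $\bar J_i=\bar J_i(1,L)$ and $U_i=\bar J_i(2,L)$. Let $\Pi$ be the projection onto the span of the $\hat h_{i,1}$. Condition on $A$, $W_1$, $W_2\Pi$ and $W_3,\dots,W_L$. This fixes all $n$ forward passes and all $U_i$.

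Conditionally, $W_2(I-\Pi)$ is distributed as $\tilde W(I-\Pi)$ for a fresh copy $\tilde W$ of $W_2$. Since $(I-\Pi)P_{i,1}=I-\Pi$,

$$\bar J_i=R_i+\tau_2U_i\tilde WE_i,\qquad E_i=(I-\Pi)\bar D_{i,1},$$

where $R_i=U_i(\alpha_2I+\tau_2W_2\Pi)P_{i,1}\bar D_{i,1}$ is fixed. By Lemmas 1 and 2, $\|U_i\|,\|R_i\|\lesssim Q$ and $\|U_i\|_F^2\gtrsim mQ^2$.

Let $\mathsf C_{ii'}=\operatorname{tr}(\bar J_i\bar J_{i'}^T)/m$. Gaussian tails for the terms linear in $\tilde W$, and Lemma 5(b) for the quadratic term, give

$$\mathsf C_{ii'}=\frac{\operatorname{tr}(R_iR_{i'}^T)}m+\sigma_2^2\,\frac{\operatorname{tr}(U_iU_{i'}^T)}m\cdot\frac{\operatorname{tr}(E_iE_{i'}^T)}m+\tilde O(Q^2/m).$$

The three matrices of traces are positive semidefinite. The last one differs from $\Sigma$ by at most $n/m$ in each entry. By Lemma 5(c), $\lambda_{\min}(\mathsf C)\gtrsim Q^2$.

Finally, by (15), the $(i,i')$ block of $\bar{\mathcal J}_1\bar{\mathcal J}_1^T$ is

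$$\tfrac{2\tau^2m}d\,\langle h_{i,0},h_{i',0}\rangle\,\mathsf C_{ii'}\,I_d+\tilde O(\sqrt mQ^2).$$

A second application of Lemma 5(c) proves (d). ∎

## E Descent without Smoothness: Proof of Lemma 4

Index the $nmL$ scalar pre-activations $g_u$ by $u$. Let $f^D$ be the polynomial map obtained by freezing the gates of all samples at a pattern $D$. On the event (5) there is a deterministic $H$, with $nmL\le H\le m^{O(L)}$, such that on $\mathcal B(1)$:

- $\|r\|\le H$, and $f$ and every $g_u$ are $H$-Lipschitz;
- the first and second derivatives of every $f^D$ have norm at most $H$;
- $\|f(W)-f^D(W)\|\le H\sum_{u:\,D_u\ne D_u(W)}|g_u(W)|$.

The first two items follow by multiplying layer norms. The third follows by unrolling $h_l=D_lg_l+(D_l(W)-D_l)g_l$.

Put $t_0=1/(160H^4)$. For $\eta\le\exp(-m^{CL})$ we can choose $N=2^k$ with $k\ge t_0^{-2}$ and $T:=\eta N\le t_0$. From $\|r_{t+1}-r_t\|\le\eta H^2\|r_t\|$ we get, by induction over the epoch,

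$$\|r_t\|\le2\rho,\qquad\|r_t-r_0\|\le2H^2T\rho,\qquad\|\theta_{t+1}-\theta_t\|\le2H\eta\rho. \tag{17}$$

In particular $\|\theta_t-\theta_0\|\le2H^2T\le1/m$. The hypothesis on $v$ forces $\mu\le H$, so $\mu^2T\le1$.

**Choosing a scale.** At level $j\in[k]$, divide $[0,N]$ into closed intervals of length $2^j$. For such an interval $I$, let $e_u(I)=\max_{t\in I}|g_u(\theta_t)|$ if gate $u$ is not constant on the iterates in $I$. Otherwise let $e_u(I)=0$.

Interpolate $g_u(\theta_t)$ linearly in $t$, and let $\ell(s)$ be the distance from $s$ to the zero set of the interpolant. If $e_u(I)>0$, then $I$ contains a zero, and $e_u(I)\le2H^2\eta\rho\,\ell_I$, where $\ell_I=\max_I\ell$.

On an interval containing a zero we have $\ell\le2^j$ and $\int_I\ell\ge\ell_I^2/2$. Summing over all such intervals at all levels,

$$\sum_{j,I}\frac{\ell_I^2}{2^j}\le2\int_0^N\sum_{j:\,2^j\ge\ell(s)}\frac{\ell(s)}{2^j}\,ds\le4N.$$

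By Cauchy–Schwarz, $\sum_{j,I}\ell_I\le2N\sqrt k$. Sum over the at most $H$ gates and average over the $k$ levels. Some level then satisfies

$$\sum_I\sum_ue_u(I)\le4H^3\rho T/\sqrt k\le4H^3\rho Tt_0. \tag{18}$$

**Descent at that scale.** For $I=[a,b]$ at this level, let $\Delta_I=\theta_b-\theta_a$ and $T_I=\eta(b-a)$. Fix an integer $t\in[a,b)$ and freeze the gates at $\theta_t$. The properties of $H$ and (17) give

$$\|r_b-r_a-\mathcal J(\theta_t)\Delta_I\|\le4H^4\rho TT_I+2H\sum_ue_u(I).$$

Take the inner product with $r_0/\rho$. Replacing $r_0$ by $r_t$ in the term containing $\mathcal J(\theta_t)$ costs at most $4H^4\rho TT_I$. The average of $\mathcal J(\theta_t)^Tr_t$ over $t\in[a,b)$ is exactly $-\Delta_I/T_I$. Averaging over $t$ therefore gives

$$\langle r_0/\rho,\ r_b-r_a\rangle\le-\frac{\|\Delta_I\|^2}{\rho T_I}+8H^4\rho TT_I+2H\sum_ue_u(I).$$

Let $\Delta=\theta_N-\theta_0$, so that $\sum_I\|\Delta_I\|^2/T_I\ge\|\Delta\|^2/T$. Sum over $I$ and use (17), (18) and

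$$\|r_N\|\le\rho+\langle r_0/\rho,\ r_N-r_0\rangle+\|r_N-r_0\|^2/(2\rho).$$

We obtain

$$\|r_N\|\le\rho-\frac{\|\Delta\|^2}{\rho T}+18H^4t_0\rho T\le\rho-\frac{\|\Delta\|^2}{\rho T}+\frac{\rho T}8.$$

Finally,

$$\|\Delta\|\ge\eta\sum_{t<N}\langle r_t,\mathcal J(\theta_t)v\rangle\ge(\mu-2H^3T)\rho T\ge\mu\rho T/2.$$

Since $\mu\ge1$, it follows that $\|r_N\|\le\rho-\|\Delta\|^2/(2\rho T)$. Both stated inequalities now follow from $\|\Delta\|\ge\mu\rho T/2$. ∎

## F Proofs of the Main Results

We work on the events of Theorem 3 and Lemma 4. For $C$ large we have $m^{-1/150}\le1/(5\kappa)$.

### F.1 Proof of Theorem 1(i)

Divide the iterations into epochs as in Lemma 4. Let $r_0$ be the residual at the start of an epoch. If $r_0=0$, the iterates stay fixed. Otherwise call the epoch *early* if $\|r_0\|>\rho_*$, and *late* if not. We show by induction that early epochs start in $\mathcal B(\omega_1)$, and that all epochs start in $\mathcal B(\omega_2/2)$ and hence stay in $\mathcal B(\omega_2)$.

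In an early epoch, take $v$ parallel to $\bar{\mathcal J}^Tr_0$. By Theorem 3(b,c), Lemma 4 applies with $\mu_1=\sqrt mG/(2\kappa)$.

In a late epoch, all residuals have norm at most $2\rho_*$. Take $v$ supported on layer 1 and parallel to $\bar{\mathcal J}_1^Tr_0$. By Theorem 3(b,d), Lemma 4 applies with $\mu_2=\sqrt mQ/(2\kappa)$.

The residual norm decreases from epoch to epoch, so no early epoch follows a late one. By Lemma 4, the displacements of the early epochs sum to at most

$$4\kappa G/\mu_1=8\kappa^2m^{-1/2}\le\omega_1.$$

Those of the late epochs sum to at most

$$4\rho_*/\mu_2=8\kappa m^{-1/16}\le\omega_2/4.$$

This closes the induction.

Both $\mu_1$ and $\mu_2$ are at least $\mu=\sqrt m/(6\kappa)\ge1$. By time $t$, at least $t/N-1$ epochs are complete. Hence

$$F(W^{(t)})\le4e^{-\mu^2\eta(t-N)/4}F(W^{(0)})\le6e^{-\eta mt/(144\kappa^2)}F(W^{(0)}).$$

Since $\kappa\ge144$, this is the stated bound. The step lengths decay geometrically, so the iterates converge, and the limit has zero loss. ∎

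### F.2 A One-Step Estimate

**Lemma 7.** *Let $k\ge32$ and $a>0$. Suppose that linear maps $\bar X,X,\tilde X$ and a vector $r$ satisfy*

$$\|\bar X\|\le ka,\qquad\|\bar X^Tr\|\ge a\|r\|/k,\qquad\|X-\bar X\|,\ \|\tilde X-\bar X\|\le a/(5k).$$

*If $0<\eta\le1/(k^7a^2)$, then*

$$\|\eta X^Tr\|\le\frac{\|r\|}{2a},\qquad\|r-\eta\tilde XX^Tr\|\le\Big(1-\frac{\eta a^2}{4k^2}\Big)\|r\|.$$

*Proof.* The first bound uses only $\|X\|\le2ka$. For the second,

$$\langle\tilde X^Tr,X^Tr\rangle\ge\big(1-\tfrac25-\tfrac1{25}\big)\|\bar X^Tr\|^2\ge\frac{a^2\|r\|^2}{2k^2}.$$

So the squared norm is at most $(1-\eta a^2/k^2+16\eta^2k^4a^4)\|r\|^2\le(1-\eta a^2/(2k^2))\|r\|^2$. ∎

For one step of gradient descent, let $\tilde{\mathcal J}$ be the average of $\mathcal J$ over the segment from $W^{(t)}$ to $W^{(t+1)}$. Then

$$r^{(t+1)}=r^{(t)}-\sum_l\eta_l\,\tilde{\mathcal J}_l\,\mathcal J_l(W^{(t)})^Tr^{(t)}. \tag{19}$$

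In each induction below we first bound the step length, which involves only $W^{(t)}$. This places the segment in the required ball, after which the contraction estimate applies.

### F.3 Proof of Theorem 1(ii)

Take $\bar X=\bar{\mathcal J}$, $a=\sqrt mG$ and $k=3\kappa G$. By Theorem 3(d) and $Q\ge1/3$, we have $\|\bar X^Tr\|\ge a\|r\|/k$ for every $r$. Since $m\ge(KG)^C$, we also have $m^{-1/150}\le1/(5k)$.

By (19) and Lemma 7, each step inside $\mathcal B(\omega_2)$ multiplies $\|r\|$ by at most $1-1/(4k^9)$. The step lengths sum to at most $4k^9\kappa G/a\le4k^{10}/\sqrt m\le\omega_2$. So the iterates never leave the ball, and the iteration bound follows. ∎

### F.4 Proof of Theorem 2

The learning rate is switched at the first iterate with $\|r\|\le\rho_*$.

**Before the switch.** Apply Lemma 7 with $\bar X=\bar{\mathcal J}$, $a=\sqrt mG$ and $k=\kappa$, using Theorem 3(a–c). Each step multiplies $\|r\|$ by at most $1-1/(4\kappa^{14})$. The step lengths sum to at most $4\kappa^{15}/\sqrt m\le\omega_1$, so the iterates stay in $\mathcal B(\omega_1)$.

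**After the switch.** We show by induction that the iterates lie in $\mathcal B(\omega_2)$ and that each step multiplies $\|r\|$ by at most $1-1/(8\kappa^9)$.

By Theorem 3(a,b), each step has length at most $\|r^{(t)}\|/(\sqrt mQ)$. So the next iterate is at distance at most

$$\omega_1+\frac{8\kappa^9\rho_*}{\sqrt mQ}=\omega_1+8\kappa^9m^{-1/16}\le\omega_2$$

from $W^{(0)}$.

Parametrize the step by $[0,1]$. As long as the residual has norm at most $2\rho_*$, its derivative has norm at most $(4\kappa^{-5}+4\kappa^{-10})\|r^{(t)}\|<\rho_*$. It therefore cannot reach $2\rho_*$ during the step. So both bounds of Theorem 3(b) hold on the whole segment.

Apply Lemma 7 to the term $l=1$ of (19), with $\bar X=\bar{\mathcal J}_1$, $a=\sqrt mQ$ and $k=\kappa$. It gives the factor $1-1/(4\kappa^9)$. The other layers together contribute at most

$$\frac{4\kappa^2mG^2}{\kappa^{12}mG^2}\,\|r^{(t)}\|\le\frac{\|r^{(t)}\|}{8\kappa^9}.$$

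This closes the induction.

In both stages, each step multiplies $F$ by at most $1-\kappa^{-15}$. The iteration bound follows from $F(W^{(0)})\le\kappa^2G^2$ and (4). ∎
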